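\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\Wi}{W_{\mathrm{init}}}

\title{Order Barriers for Runge--Kutta Diffusion-Model Samplers:\\
A Sharp Analysis in Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case Wasserstein error of explicit Runge--Kutta samplers for the probability flow ODE, as a function of the step size $h$ in high dimension $d$. As in Beyler and Bach (2025), the learned score is Lipschitz and its error is measured along the true process. The rate is $\sqrt d\,h^r$, where the integer $r$, which we call the robust order, is computed from the coefficients of the method. It can be well below the classical order: it is $2$ for RK4 and $3$ for the fifth-order Dormand--Prince method. The lower bound holds for every bounded target, with a learned score that is smooth in space and exponentially accurate. We then show that the rate $\sqrt d\,h^p$ costs $p^2/2-\Theta(p^{3/2})$ score evaluations per step, asymptotically at least twice the cost of classical order $p$. For $p=1,\dots,5$, the minimal costs are $1,2,3,5,7$.
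\end{abstract}

\noindent\textbf{Keywords:} Diffusion models, probability flow ODE, Wasserstein distance, Runge--Kutta methods, order reduction, lower bounds.

\section{Introduction}

A deterministic diffusion-model sampler turns noise into data by integrating the probability flow ODE (Song et al., 2021), with a learned approximation in place of the score. Each evaluation of this approximation is expensive, and Runge--Kutta methods are a standard way to save evaluations. Their order, however, is computed for a fixed smooth vector field, whereas training controls the learned score only in mean square, on the region visited by the noised data.

\subsection{Convergence Guarantees for High-Order Samplers}

Beyler and Bach (2025) give an analysis adapted to this situation. They assume that the data are bounded and that the learned score obeys the Lipschitz bounds known for the true one, and they measure the score error under the true marginals. They obtain Wasserstein discretization errors of order $\sqrt d\,h$ for the Euler method and $d\,h^2$ for the Heun method. In their conclusion, they suggest treating Runge--Kutta methods of order $p$ by bounding more time derivatives of the score along the exact trajectory. The present paper determines how far this program can go.

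Under other assumptions on the target, St\'ephanovitch (2026) obtains the first-order rate $\sqrt d\,h$ up to logarithms, and Vardanyan and Dalalyan (2026) obtain a second-order bound, linear in $d$, for an exponential Heun method. In total variation, Huang et al.\ (2025) bound the discretization error of order-$p$ methods by $d(dh)^p$ when the learned score has two bounded spatial derivatives. Gatmiry et al.\ (2026) reach high accuracy with a Lipschitz learned score by using a particular scheme, collocation solved by Picard iteration.

On the negative side, Jiao et al.\ (2026) show that DDIM and DPM-Solver-2 do not exceed their classical orders with exact scores. Zhou (2026) shows that a small score error does not imply Wasserstein convergence in the absence of uniform regularity. We know of no earlier result that identifies the rate of a general Runge--Kutta sampler.

\subsection{Order Reduction}

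The internal stages of a Runge--Kutta method are less accurate than its output, and high order usually comes from cancellations between their errors. These cancellations are known to fail on stiff problems (Prothero and Robinson, 1974; Biswas et al., 2023). Our problem is not stiff. Here they fail because the noised data concentrate on a thin shell and the internal stages fall outside it. Liu et al.\ (2022) pointed to excursions from this shell as a source of error for classical solvers, and advocated multistep methods. We quantify this effect.

\subsection{Contributions}

We attach to each method an integer $r$, its robust order, and prove the following.
\begin{itemize}
\item The discretization error is $O(\sqrt d\,h^r)$ under the assumptions of Beyler and Bach (Proposition~\ref{prop:upper}). For the Heun method, this replaces their factor $d\,e^{R^2/\epsilon}$ by its square root.
\item This rate is attained in high dimension, for every method and every bounded target, by an exponentially accurate learned score (Proposition~\ref{prop:lower}). Changing the noise schedule does not remove the obstruction (Proposition~\ref{prop:schedule}).
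\item The smallest number of stages of a method of robust order $p$ is $p^2/2-\Theta(p^{3/2})$ (Proposition~\ref{prop:stages}). We also compute it exactly for $p\le5$.
\end{itemize}

\subsection{Notation}

We write $\Law(Y)$ for the law of $Y$, $\|\cdot\|$ for the Euclidean norm, $\|Y\|_{L_2}=(\E\|Y\|^2)^{1/2}$, and $W_2$ for the quadratic Wasserstein distance. The Lipschitz constant of $f$ is $\Lip(f)$, and $v_+=\max(v,0)$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the coefficients of the method. The value of $C$ may change from line to line.

\section{Preliminaries: Algorithms}

\subsection{Diffusion Process and Assumptions}

Let $X$ be the target in $\R^d$, let $B$ be an independent Brownian motion, and let $p_t$ be the density of $X_t=X+B_t$. We index everything by the noise level $t$, which decreases from $T$ to an early stopping time $\epsilon>0$. The solution of the probability flow ODE
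\begin{equation}\label{eq:ode}
x'(t)=-\tfrac12\nabla\log p_t(x(t)),\qquad x(T)=X_T,
\end{equation}
has density $p_t$ at time $t$ (Song et al., 2021). The learned score is $s_\theta$, and we set
\[
\es(t)=\|s_\theta(t,X_t)-\nabla\log p_t(X_t)\|_{L_2},\qquad
\Wi=W_2(\Law(X_T),\N(0,TI)).
\]
The following assumptions are those of Beyler and Bach (2025).

\medskip\noindent\textbf{Assumption 1.} $\|X\|\le R$ almost surely.

\medskip\noindent\textbf{Assumption 2.} For all $t\in[\epsilon,T]$ and $0<h\le\epsilon$,
\[
\Lip(s_\theta(t,\cdot))\le\max\Big(\frac1t,\Big|\frac{R^2}{t^2}-\frac1t\Big|\Big),
\qquad
\Lip(\id+hs_\theta(t,\cdot))\le1+h\Big(\frac{R^2}{t^2}-\frac1t\Big).
\]

Under Assumption 1, the true score satisfies Assumption 2, by the standard identities
\begin{equation}\label{eq:tweedie}
\nabla\log p_t(x)=\frac{\E[X|X_t=x]-x}{t},\qquad
\nabla^2\log p_t(x)=-\frac It+\frac{\operatorname{cov}(X|X_t=x)}{t^2}.
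\end{equation}
We write $\kappa=R^2/\epsilon$ and assume $\kappa\ge1$.

We compare the output of the sampler with $X_\epsilon$. In the variant without early stopping of Beyler and Bach (their Assumption 1$'$), $X_\epsilon$ is itself the target. Otherwise, one adds $W_2(\Law(X),\Law(X_\epsilon))\le\sqrt{d\epsilon}$ to the upper bounds.

\subsection{Runge--Kutta Samplers}

A \emph{method} with $S$ stages is a family of real numbers $a_{ij}$, $1\le j<i\le S+1$. We set $a_{ij}=0$ for $j\ge i$. The nodes are $c_i=\sum_ja_{ij}$ and the weights are $b_j=a_{S+1,j}$. Throughout, we require
\[
c_1=0,\qquad 0<c_i\le1\quad(2\le i\le S),\qquad c_{S+1}=1.
\]
Given a vector field $f_c$ for each node $c$, the \emph{step map} is $\Psi(x)=Y_{S+1}$, where
\[
Y_i=x+h\sum_{j<i}a_{ij}f_{c_j}(Y_j),\qquad i=1,\dots,S+1.
\]
Let $h=(T-\epsilon)/N$ and $t_n=T-nh$. Let $\hat\Psi_n$ be the step map for $f_c=\frac12s_\theta(t_n-ch,\cdot)$. The sampler draws $\hat X_0\sim\N(0,TI)$, iterates $\hat X_{n+1}=\hat\Psi_n(\hat X_n)$, and returns $\hat X=\hat X_N$.

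\subsection{The Robust Order}

Row $i$ of a method is a quadrature rule on $[0,c_i]$. Its defects are
\[
\chi_{i,k}=k\sum_ja_{ij}c_j^{k-1}-c_i^k,\qquad k\ge1,
\]
and $\chi_{i,1}=0$. To the indices $1,\dots,S+1$ we add, for each distinct node $c$, a \emph{reference index} $*_c$, which stands for the exact solution. It has node $c$, all its coefficients $a_{*_c,j}$ are zero, and all its defects are declared to be zero. For a set $\K$ of indices, let $a_{i\K}=\sum_{j\in\K\cap\{1,\dots,S\}}a_{ij}$.

\begin{definition}\label{def:order}
We define nested equivalence relations $\sim_1,\sim_2,\dots$ on the indices. A class is \emph{free} if it contains no reference index. Let $i\sim_1j$ if $c_i=c_j$. Let $i\sim_{k+1}j$ if
\[
i\sim_kj,\qquad\chi_{i,k+1}=\chi_{j,k+1},\qquad
a_{i\K}=a_{j\K}\ \text{ for every free class $\K$ of $\sim_k$.}
\]
The \emph{level} of $i$ is $\ell_i=\sup\{k:i\sim_k*_{c_i}\}$, and the \emph{robust order} is $r=\ell_{S+1}$.
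\end{definition}

A free class of one relation is a union of free classes of the next. Hence, for $k\ge2$,
\begin{equation}\label{eq:level}
\ell_i\ge k\iff
\chi_{i,1}=\dots=\chi_{i,k}=0\ \text{ and }\ a_{i\K}=0\text{ for every free class $\K$ of $\sim_{k-1}$.}
\end{equation}
We have $\ell_1=\infty$. We also have $1\le r\le2S$, since no rule with $S$ nodes is exact in degree $2S$. Let $q_i$ be the supremum of the $k$ with $\chi_{i,1}=\dots=\chi_{i,k}=0$. Then \eqref{eq:level} gives
\begin{equation}\label{eq:recursion}
\ell_i\ge\min\Big(q_i,\ 1+\min_{j:\,a_{ij}\ne0}\ell_j\Big).
\end{equation}
Equality holds if $c_1,\dots,c_S$ are distinct or if all $a_{ij}$ are nonnegative, because no cancellation can then occur in $a_{i\K}$. Table~\ref{tab:orders} follows from these remarks and from $r\le q_{S+1}$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Method & Stages & Classical order & Robust order\\
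\midrule
Euler & 1 & 1 & 1\\
Heun, midpoint & 2 & 2 & 2\\
Kutta's third-order method & 3 & 3 & 2\\
Heun's third-order method & 3 & 3 & 3\\
RK4 & 4 & 4 & 2\\
Merson & 5 & 4 & 4\\
Dormand--Prince (fixed step) & 6 & 5 & 3\\
\bottomrule
\end{tabular}
\caption{Standard methods; see Hairer et al.\ (1993) for their coefficients.}
\label{tab:orders}
\end{table}

\textbf{Remark.} The right-hand side of \eqref{eq:recursion} is a familiar way of assigning orders to stages in the design of high-order methods (Cooper and Verner, 1972; Stepanov, 2025). The relations $\sim_k$ also account for cancellations between stages that share a node. They are a graded analogue of the reducibility of Hundsdorfer and Spijker (1981).

\section{Controlling the Sources of Error}

This section states the ingredients of the upper bound. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Propagation of Errors}

The contraction found by Beyler and Bach at high noise levels holds for every method, even with negative weights.

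\begin{lemma}\label{lem:propagation}
Under Assumption 2, for $h\le\epsilon/\kappa^2$ and $0\le n\le N$,
\[
\prod_{m=n}^{N-1}\Lip(\hat\Psi_m)\le Ce^{\|b\|_1\kappa/2}\sqrt{\epsilon/t_n}.
\]
\end{lemma}

\subsection{Time Regularity of the Exact Trajectory}

Differentiating the trajectory repeatedly does not produce higher powers of $d$. The next lemma is a variant, in our parametrization, of the derivative bounds of Gatmiry et al.\ (2026). Its proof uses their expansion in independent posterior samples.

\begin{lemma}\label{lem:derivatives}
Under Assumption 1, for $k\ge1$ and $t\in[\epsilon,T]$, the solution of \eqref{eq:ode} satisfies
\[
\|x^{(k)}(t)\|_{L_2}\le A_k\,t^{1/2-k}\big(\sqrt d+\kappa^{k-1/2}\big),
\]
where $A_k$ depends only on $k$.
\end{lemma}

\subsection{Control of the Discretization Error}

\begin{lemma}\label{lem:local}
Let $y:[0,h]\to\R^d$ be a random smooth curve with $\sup_u\|y^{(k)}(u)\|_{L_2}\le M_k$ for $2\le k\le r+1$. Let the fields $f_c$ be $L$-Lipschitz, with $hL\le1$, and suppose that $\|f_{c_j}(y(c_jh))-y'(c_jh)\|_{L_2}\le\zeta$ for $j\le S$. Then
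\[
\|\Psi(y(0))-y(h)\|_{L_2}\le C\Big(h^{r+1}\sum_{k=2}^{r+1}L^{r+1-k}M_k+h\zeta\Big).
\]
\end{lemma}

\textbf{Tightness.} The exponent $r+1$ cannot be improved, even for a scalar curve along which the field is exact. We show this with a nonlinear version of the Prothero--Robinson test equation.

\begin{lemma}\label{lem:tight}
Let $y$ be a real function, smooth near $0$, with $y^{(k)}(0)\ne0$ for $2\le k\le r+1$. There are $u_0,h_0>0$ and a continuous function $\beta:[0,u_0]\to\R\setminus\{0\}$ with the following property. For $u\in[0,u_0]$ and $h\le h_0$, there are $\frac12$-Lipschitz functions $\gamma_c$ with $\gamma_c(0)=0$ such that the fields
\[
f_c(Y)=y'(u+ch)+\gamma_c\big(Y-y(u+ch)\big)
\]
give $\Psi(y(u))-y(u+h)=\beta(u)h^{r+1}+O(h^{r+2})$. The constants depend only on $y$ and the method.
\end{lemma}

\section{Sketch of the Lower Bound Strategy}

In Lemma~\ref{lem:tight}, the field is exact along a single curve. A learned score has to be accurate under a density with full support, which looks much more restrictive. In high dimension, however, $\|X_t\|/\sqrt d$ concentrates on the single curve $\sqrt t$. Score matching therefore constrains the radial dynamics only near this curve.

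More precisely, $X_t$ lies in a shell of radius $\sqrt{dt}$ whose width does not depend on $d$. A stage of level $k$ misses the shell by a distance of order $\sqrt d\,h^{k+1}$. When these distances exceed the width, the learned score can be changed at the stages without being changed on the shell. The next lemma makes this change.

\begin{lemma}\label{lem:lift}
Let $\varphi:\R\to\R$ be odd and $L$-Lipschitz, with $\varphi(\sigma)=0$ for some $\sigma>0$. The field
\[
\Phi(x)=\sqrt d\,\varphi\big(\|x\|/\sqrt d\big)\,x/\|x\|,\qquad\Phi(0)=0,
\]
is $L$-Lipschitz. For $\varrho>0$ and $w\ge0$, there is a smooth $L$-Lipschitz gradient field $\hat\Phi$ such that
\[
\sup_x\|\hat\Phi(x)-\Phi(x)\|\le L(3\varrho+w\sigma),\qquad
\|\hat\Phi(V+\sigma Z)\|_{L_2}\le2L\sigma e^{-w^2/4},
\]
whenever $Z\sim\N(0,I)$ and $\|V\|\le\varrho$ almost surely. For $k\ge1$, its $k$-th derivative has operator norm at most $A_kL\varrho^{1-k}$, where $A_k$ depends only on $k$.
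\end{lemma}

We apply Lemma~\ref{lem:tight} to the radius during the last steps of the sampler. The local errors then have a common sign and add up. Lemma~\ref{lem:lift} turns the resulting scalar field into a learned score.

\section{Convergence Rates for Runge--Kutta Samplers}

\subsection{Upper Bound}

\begin{proposition}\label{prop:upper}
Consider a method of robust order $r$. Under Assumptions 1 and 2, for $h\le\epsilon/\kappa^2$,
\begin{multline*}
W_2(\Law(X_\epsilon),\Law(\hat X))\le Ce^{\|b\|_1\kappa/2}\bigg(
\underbrace{\sqrt{\frac\epsilon T}\,\Wi}_{\textnormal{initialization}}
+\underbrace{\kappa^{r-1}\big(\sqrt d+\kappa^{3/2}\big)\sqrt\epsilon\,\Big(\frac h\epsilon\Big)^r}_{\textnormal{discretization}}\\
+\underbrace{h\sum_{n=0}^{N-1}\sqrt{\frac\epsilon{t_n}}\,\max_{j\le S}\es(t_n-c_jh)}_{\textnormal{score error}}\bigg).
\end{multline*}
\end{proposition}

\textbf{Initialization error.} We always have $\Wi\le R$. Beyler and Bach (2025) show that $\Wi\le R^2/\sqrt T$ if $\E[X]=0$ and $T$ is large enough.

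\subsection{Lower Bound}

\begin{proposition}\label{prop:lower}
For every method of robust order $r$, there is a constant $C$ with the following property. Suppose that $R^2\ge8\epsilon$, $T\ge2\epsilon$, $h\le\epsilon/C$, and
\[
\Delta:=\sqrt d\,(h/\epsilon)^r\ge C\sqrt\kappa.
\]
Then, for every target with $\|X\|\le R/2$ almost surely, there is a learned score satisfying Assumption 2 such that
\[
\sup_{t\in[\epsilon,T]}\es(t)\le\frac4{\sqrt\epsilon}\,e^{-\Delta^2/C}
\qquad\text{and}\qquad
W_2(\Law(X_\epsilon),\Law(\hat X))\ge\frac{\sqrt{d\epsilon}}C\Big(\frac h\epsilon\Big)^r.
\]
This learned score is continuous in $(t,x)$ and exact for $t\ge2\epsilon$. The difference $s_\theta(t,\cdot)-\nabla\log p_t$ is a smooth gradient field whose $k$-th derivative is bounded by $2A_kR^{1-k}/t$ for every $k\ge1$.
\end{proposition}

\textbf{Additional regularity.} By the last statement, the rate cannot be improved by bounding more spatial derivatives of the network, or by requiring it to be a gradient. The learned score above depends on $h$. For RK4, clipping the norm of the predicted noise gives a single example for all step sizes (Appendix~\ref{app:clipping}).

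\medskip
An order higher than $r$ must therefore be paid for with a higher power of the dimension.

\begin{corollary}\label{cor:power}
Fix a method, $R^2\ge8\epsilon$, $T\ge2\epsilon$ and $p>0$. Suppose that there are $K,h_0,a,a'$ such that, under Assumptions 1 and 2, for all $d$ and all $h\le h_0$,
\[
W_2(\Law(X_\epsilon),\Law(\hat X))\le K\Big(\Wi+d^ah^p+d^{a'}\sup_t\es(t)\Big).
\]
Then $a\ge p/(2r)$. Such a bound holds with $a=1/2$ if and only if $p\le r$.
\end{corollary}

\subsection{Number of Score Evaluations per Step}

Let $S^*(p)$ be the smallest number of stages of a method of robust order at least $p$. By Corollary~\ref{cor:power}, it is the cost per step of the rate $\sqrt d\,h^p$.

\begin{proposition}\label{prop:stages}
For every integer $p\ge2$,
\[
\max\Big(1+\Big\lfloor\frac{p^2}4\Big\rfloor,\ \frac{p^2}2-\frac43p^{3/2}\Big)
\le S^*(p)\le\frac{p^2}2-\frac{2\sqrt2}3p^{3/2}+2p.
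\]
Moreover, $S^*(p)=1,2,3,5,7$ for $p=1,2,3,4,5$.
\end{proposition}

In particular, no four-stage method attains $\sqrt d\,h^4$, and Merson's method does so at minimal cost.

\subsection{Discussion}

\textbf{Number of steps.} Fix $R$, $\epsilon$ and $T$. By Proposition~\ref{prop:upper}, $O(d^{1/(2r)})$ steps keep the discretization error bounded as $d\to\infty$. Conversely, Proposition~\ref{prop:lower} with $\Delta\ge\log d$ gives an unbounded error, although the score error decays faster than any power of $d$. The exponent $1/(2r)$ is thus sharp. It equals $1/4$ for both Heun and RK4.

\textbf{Multistep methods.} The quadratic cost is specific to one-step methods. Consider the $p$-step Adams--Bashforth method, started by $p-1$ steps of a method of robust order $p$, and let $E_n=\|\hat X_n-x(t_n)\|_{L_2}$. Taylor's formula and Lemma~\ref{lem:derivatives} give
\[
E_{n+1}\le E_n+Kh\max_{0\le j<p}E_{n-j}+K\Big(\sqrt d\,h^{p+1}+h\sup_t\es(t)\Big),
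\]
where $K$ depends only on $p,R,\epsilon,T$. Gr\"onwall's lemma then yields the rate $\sqrt d\,h^p$ with one new evaluation per step.

\subsection{Comparison with Previous Works}

For the Heun method, the discretization term of Beyler and Bach (2025) is $\sqrt\epsilon(h/\epsilon)^2$ times a factor of order $d\kappa^{5/2}e^\kappa$. For $h\le\epsilon/\kappa^2$, Proposition~\ref{prop:upper} lowers this factor to $(\kappa\sqrt d+\kappa^{5/2})e^{\kappa/2}$. By Proposition~\ref{prop:lower}, this dependence on $(d,h)$ is optimal, and so is that of their Euler bound.

The bound $d(dh)^p$ of Huang et al.\ (2025) has the classical order, but it is informative only for $h<1/d$. Our lower bound concerns $h\gtrsim d^{-1/(2r)}$, so the two are compatible. In the collocation scheme of Gatmiry et al.\ (2026), the cost of a step is the number of nodes times the number of Picard iterations. Proposition~\ref{prop:stages} shows that a cost quadratic in the order is unavoidable for methods with fixed coefficients.

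Classical order $p$ can be reached with $p^2/4+1$ stages when $p$ is even (Hairer et al., 1993, Section II.9; see also He and Huang, 2026). Robust order $p$ is therefore asymptotically at least twice as expensive.

\section{Conclusion}

When the learned score is Lipschitz and accurate along the true process, an explicit Runge--Kutta sampler has worst-case error of order $\sqrt d\,h^r$ in high dimension. The analysis of Beyler and Bach extends to every order, but only for methods with about $p^2/2$ stages or with memory of previous steps.

Several questions remain. Our bounds match in $d$ and $h$, but not in $\kappa$. The lower bound does not cover $\Delta\lesssim\sqrt\kappa$, and in particular says nothing about the limit $h\to0$ in fixed dimension. We have not treated adaptive step sizes or coefficients that depend on $h$. Finally, the coefficient of $p^{3/2}$ in Proposition~\ref{prop:stages} is determined only up to a factor $\sqrt2$.

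\appendix

\section{Proofs}\label{app:proofs}

\subsection{Technical Lemma}

\begin{lemma}\label{lem:step}
Let $\Psi$ be the step map of $L$-Lipschitz fields $f_c$, with $hL\le1$.
\begin{itemize}
\item[(i)] If $0\le\mu\le L$ and each $f_c+\mu\,\id$ is $\Lambda$-Lipschitz, then
\[
\Lip\big(\Psi-(1-h\mu)\id\big)\le h\|b\|_1\Lambda+Ch^2L^2.
\]
\item[(ii)] If $\hat\Psi$ is the step map of fields with $\sup_x\|\hat f_c(x)-f_c(x)\|\le\zeta$, then $\sup_x\|\hat\Psi(x)-\Psi(x)\|\le Ch\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
View the stages as functions of $x$. Induction on $i$ gives $\Lip(Y_i)\le C$, hence $\Lip(Y_i-\id)\le ChL$. We may assume $\Lambda\le2L$. Since $\sum_jb_j=1$,
\[
\Psi(x)-(1-h\mu)x=h\sum_jb_j\big[(f_{c_j}+\mu\,\id)(Y_j)-\mu(Y_j-x)\big],
\]
which proves (i). Part (ii) follows by induction from
$\|\hat Y_i-Y_i\|\le h\sum_{j<i}|a_{ij}|(\zeta+L\|\hat Y_j-Y_j\|)$.
\end{proof}

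We also record some facts about the grid. For $h\le\epsilon$, we have $t_{n+1}\ge t_n/2$. With $\eta_n=h/t_n$, comparison with integrals gives, for $k\ge1$,
\begin{equation}\label{eq:sums}
\sum_{m=n}^{N-1}\eta_m=\log\frac{t_n}\epsilon+O(1),\qquad
\sum_{m=0}^{N-1}\eta_m^{k+1}\le\Big(\frac h\epsilon\Big)^k.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:propagation}}

We first show that $s_\theta(t,\cdot)+\id/t$ is Lipschitz with constant
\[
\Lambda_t=\max\big(R^2/t^2,\ \sqrt2R/t^{3/2}\big).
\]
For $t\le R^2/2$, this follows from $\Lip(s_\theta(t,\cdot))\le R^2/t^2-1/t$. For $t\ge R^2/2$, let $v=x-\tilde x$ and $g=s_\theta(t,x)-s_\theta(t,\tilde x)$. The two parts of Assumption 2 give $\|g\|\le\|v\|/t$ and $g\cdot v\le(R^2/t^2-1/t)\|v\|^2$. Expanding the square, we get $\|g+v/t\|^2\le2R^2\|v\|^2/t^3$.

The function $\Lambda_t$ is decreasing, $\int_\epsilon^\infty\Lambda_t\,dt\le\kappa+4$, and $h\Lambda_\epsilon\le\sqrt2$. Hence $h\sum_m\Lambda_{t_{m+1}}\le\kappa+6$.

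Since $\Lip(s_\theta(t,\cdot))\le\kappa/t$, we can apply Lemma~\ref{lem:step}(i) to step $m$ with $L=\kappa/t_m$, $\mu=1/(2t_m)$ and $\Lambda=\frac12\Lambda_{t_{m+1}}+h/t_m^2$. This gives
\[
\Lip(\hat\Psi_m)\le\exp\Big(-\frac{\eta_m}2+\frac{\|b\|_1}2h\Lambda_{t_{m+1}}+C\kappa^2\eta_m^2\Big).
\]
We multiply these bounds and use \eqref{eq:sums} together with $\kappa^2h/\epsilon\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:derivatives}}

Let $D=t\,\frac d{dt}$, and let $m(t)$ be the mean of $X$ given $X_t=x(t)$. By \eqref{eq:ode} and \eqref{eq:tweedie}, $Dx=(x-m)/2$.

Let $\langle\cdot\rangle$ denote the average over independent samples $Z_1,Z_2,\dots$ from the law of $X$ given $X_t=x(t)$. Set
\[
U_i=x(t)\cdot Z_i/t,\qquad Q_{ij}=Z_i\cdot Z_j/t,\qquad H_i=U_i-Q_{ii}/2.
\]
The density of $Z_i$ with respect to $\Law(X)$ is proportional to $e^{H_i}$. As the support is bounded, we may differentiate under the integral. For $F=F(t,Z_1,\dots,Z_n)$ smooth, we get
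\[
D\langle F\rangle=\langle DF\rangle+\Big\langle F\Big(\sum_{i\le n}DH_i-nDH_{n+1}\Big)\Big\rangle,
\]
where the samples are held fixed in the derivatives on the right. These derivatives are
\[
DQ_{ij}=-Q_{ij},\qquad DU_i=-\frac{U_i}2-\frac{m\cdot Z_i}{2t}.
\]
Inside an average, a factor $m\cdot Z_i/t$ can be replaced by $Q_{ij}$, where $j$ is a new index. By induction, $D^km=\langle Z_1P_k\rangle$, where $P_k$ is a polynomial of degree at most $k$ in the $U_i$ and $Q_{ij}$ that depends only on $k$.

We have $|Q_{ij}|\le\kappa$. The pair $(x(t),Z_i)$ has the law of $(X_t,X)$, so $U_i$ has the law of $(\|X\|^2+B_t\cdot X)/t$. For $q\ge2$, its $L_q$-norm is at most $\kappa+\sqrt{q\kappa}$. Jensen's and H\"older's inequalities now give $\|D^km\|_{L_2}\le A_kR\kappa^k$.

Finally, $t^kx^{(k)}=D(D-1)\cdots(D-k+1)x$ is a fixed linear combination of $x,m,Dm,\dots,D^{k-1}m$. We conclude with $\|x(t)\|_{L_2}\le R+\sqrt{dt}$ and $R\le\sqrt{\kappa t}$. \qed

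\subsection{Proof of Lemma~\ref{lem:local}}

Start the step from $y(0)$, and define
\begin{gather*}
e_i=Y_i-y(c_ih),\qquad g_j=f_{c_j}(Y_j)-f_{c_j}(y(c_jh)),\\
\delta_i=y(0)+h\sum_ja_{ij}y'(c_jh)-y(c_ih).
\end{gather*}
For reference indices, set $e=g=\delta=0$. For every index,
\begin{equation}\label{eq:stageerror}
\Big\|e_i-\delta_i-h\sum_ja_{ij}g_j\Big\|_{L_2}\le Ch\zeta.
\end{equation}
The quantity $\delta_i$ is linear in $y$. It vanishes on constants and equals $\chi_{i,k}h^k$ for $y(u)=u^k$. By Taylor's formula with integral remainder, for $k\le r$,
\[
i\sim_kj\quad\Longrightarrow\quad\|\delta_i-\delta_j\|_{L_2}\le Ch^{k+1}M_{k+1}.
\]

Let $D_k=\max_{i\sim_kj}\|e_i-e_j\|_{L_2}$. Since $\|g_j\|\le L\|e_j\|$ and $hL\le1$, induction on $i$ in \eqref{eq:stageerror} gives $D_1\le C(h^2M_2+h\zeta)$.

Now let $k<r$ and $i\sim_{k+1}j$. In each class $\K$ of $\sim_k$ that meets $\{1,\dots,S\}$, choose a representative $m_\K$: the reference index if there is one, and any stage otherwise. In the first case $g_{m_\K}=0$, and in the second $a_{i\K}=a_{j\K}$. Therefore
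\[
\sum_m(a_{im}-a_{jm})g_m=\sum_\K\ \sum_{m\in\K\cap\{1,\dots,S\}}(a_{im}-a_{jm})(g_m-g_{m_\K}).
\]
The indices $m$ and $m_\K$ have the same node, so $\|g_m-g_{m_\K}\|_{L_2}\le LD_k$. It follows that
\[
D_{k+1}\le C\big(h^{k+2}M_{k+2}+h\zeta+hLD_k\big).
\]
Iterating bounds $D_r$ by the stated quantity, and $\|e_{S+1}\|_{L_2}\le D_r$ because $S+1\sim_r*_1$. \qed

\subsection{Proof of Lemma~\ref{lem:tight}}

We first prescribe the values of $\gamma_c$ at the stages, and then check that they come from Lipschitz functions. Say that a pair $(i,j)$ \emph{splits at} $k\ge2$ if $i\sim_{k-1}j$ and $i\not\sim_kj$.

\medskip\noindent\textbf{Choosing the coefficients.} For $k=1,\dots,r$, we choose real numbers $\xi_{k,i}$ that are constant on each class of $\sim_k$ and zero on the classes that are not free. We set
\[
\beta_{k+1,i}(u)=\frac{y^{(k+1)}(u)}{(k+1)!}\chi_{i,k+1}+\sum_ja_{ij}\xi_{k,j}.
\]
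We choose $\xi_1,\dots,\xi_r$ in turn so that, at $u=0$:
\begin{itemize}
\item[(a$_k$)] $\beta_{k+1,i}\ne\beta_{k+1,j}$ for each pair that splits at $k+1$;
\item[(b$_k$)] if $k\ge2$, then $|\xi_{k,i}-\xi_{k,j}|<\frac14|\beta_{k,i}-\beta_{k,j}|$ for each pair that splits at $k$.
\end{itemize}
By (a$_{k-1}$), condition (b$_k$) holds for every sufficiently small $\xi_k$. For a pair that splits at $k+1$, the difference $\beta_{k+1,i}(0)-\beta_{k+1,j}(0)$ is an affine function of the values of $\xi_k$ on the free classes. Its linear coefficients are the $a_{i\K}-a_{j\K}$, and its constant term is a nonzero multiple of $\chi_{i,k+1}-\chi_{j,k+1}$. By Definition~\ref{def:order}, they are not all zero. So (a$_k$) excludes only finitely many hyperplanes, and it is automatic if there is no free class. A suitable $\xi_k$ therefore exists. By continuity, all these strict conditions hold for $u$ in some interval $[0,u_0]$.

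\medskip\noindent\textbf{Building the functions.} Let $\delta_i$ be as in the previous proof, for the curve $y(u+\cdot)$. Define
\[
g_i=\sum_{k=1}^r\xi_{k,i}h^k,\qquad
e_i=\delta_i+h\sum_ja_{ij}g_j=\sum_{k=2}^{r+1}\beta_{k,i}(u)h^k+O(h^{r+2}).
\]
Both vanish for reference indices. Consider two indices $i,j$ with the same node. If $i\sim_rj$, then $g_i=g_j$. Otherwise the pair splits at some $k\le r$. For $l<k$, we then have $\xi_{l,i}=\xi_{l,j}$ and $\beta_{l,i}=\beta_{l,j}$. Hence
\[
g_i-g_j=(\xi_{k,i}-\xi_{k,j})h^k+O(h^{k+1}),\qquad
e_i-e_j=(\beta_{k,i}-\beta_{k,j})h^k+O(h^{k+1}).
\]
In both cases, $|g_i-g_j|\le\frac12|e_i-e_j|$ for small $h$, uniformly in $u\in[0,u_0]$.

For each node $c$, the map $e_i\mapsto g_i$ on the indices with node $c$ is thus well defined and $\frac12$-Lipschitz, and it sends $0$ to $0$. Extend it to a $\frac12$-Lipschitz function $\gamma_c$ on $\R$. By induction on $i$, the stages for the resulting fields are $Y_i=y(u+c_ih)+e_i$.

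The pair $(S+1,*_1)$ splits at $r+1$. By (a$_r$), the function $\beta=\beta_{r+1,S+1}$ does not vanish, which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:lift}}

Let $\phi$ be odd and $L$-Lipschitz. For unit vectors $v,\tilde v$ and $\rho,\tilde\rho\ge0$,
\[
\|\phi(\rho)v-\phi(\tilde\rho)\tilde v\|^2
=\frac{1+v\cdot\tilde v}2\big(\phi(\rho)-\phi(\tilde\rho)\big)^2
+\frac{1-v\cdot\tilde v}2\big(\phi(\rho)+\phi(\tilde\rho)\big)^2
\le L^2\|\rho v-\tilde\rho\tilde v\|^2.
\]
So the radial field $\phi(\|x\|)x/\|x\|$ is $L$-Lipschitz. This applies to $\phi(\rho)=\sqrt d\,\varphi(\rho/\sqrt d)$, which gives $\Phi$.

Let $\hat\phi$ be the convolution of
\[
\operatorname{sign}(\phi)\big(|\phi|-L(2\varrho+w\sigma)\big)_+
\]
with a fixed even smooth probability density, rescaled to have support in $[-\varrho,\varrho]$. Then $\hat\phi$ is odd and $L$-Lipschitz, and $|\hat\phi-\phi|\le L(3\varrho+w\sigma)$. Since $\phi$ vanishes at $0$ and at $\sigma\sqrt d$, the function $\hat\phi$ vanishes on $[-\varrho,\varrho]$ and satisfies
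\[
|\hat\phi(\rho)|\le L\big(|\rho-\sigma\sqrt d|-\varrho-w\sigma\big)_+.
\]

Set $\hat\Phi(x)=\hat\phi(\|x\|)x/\|x\|$. This field is smooth, and it is a gradient because it is radial. Up to constants depending only on $j\ge1$, the $j$-th derivatives of $\hat\phi$, $\|x\|$ and $x/\|x\|$ are bounded by $L\varrho^{1-j}$, $\|x\|^{1-j}$ and $\|x\|^{-j}$. Also, $|\hat\phi(\rho)|\le L\rho$, and $\|x\|\ge\varrho$ on the support of $\hat\Phi$. The chain and product rules give the derivative bounds.

Finally, let $G=\big|\|Z\|-\sqrt d\big|$, so that $\|\hat\Phi(V+\sigma Z)\|\le L\sigma(G-w)_+$. The Chernoff bound for either tail of $\|Z\|^2$ at the value $dz$ is $(ze^{1-z})^{d/2}$. Since $\log z+1-z\le-(\sqrt z-1)^2$, we get $\mathbb P(G>v)\le2e^{-v^2/2}$. Therefore
\begin{equation}\label{eq:shell}
\E(G-w)_+^2\le\int_0^\infty4v\,e^{-(w+v)^2/2}dv\le4e^{-w^2/2},
\end{equation}
which completes the proof. \qed

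\subsection{Proof of Proposition~\ref{prop:upper}}

Couple $x(T)$ and $\hat X_0$ optimally, and let $E_n=\|\hat X_n-x(t_n)\|_{L_2}$. Then $E_0=\Wi$ and
\[
E_{n+1}\le\Lip(\hat\Psi_n)E_n+\|\hat\Psi_n(x(t_n))-x(t_{n+1})\|_{L_2}.
\]
Apply Lemma~\ref{lem:local} to $y(u)=x(t_n-u)$, with $L=\kappa/t_n$ and the bounds of Lemma~\ref{lem:derivatives}. Since $x(t)$ has density $p_t$, we may take $\zeta=\frac12\max_j\es(t_n-c_jh)$. The last term is then at most
\[
C\kappa^{r-1}\big(\sqrt d+\kappa^{3/2}\big)\sqrt{t_n}\,\eta_n^{r+1}+Ch\max_j\es(t_n-c_jh).
\]
We unroll the recursion with Lemma~\ref{lem:propagation}, sum with \eqref{eq:sums}, and use $W_2(\Law(X_\epsilon),\Law(\hat X))\le E_N$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Call step $n$ \emph{late} if $t_n\le2\epsilon$, and \emph{early} otherwise. There are $\lfloor\epsilon/h\rfloor$ late steps. Let $n_0$ be the first one.

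\medskip\noindent\textbf{Step 1: a scalar field.} We construct odd, $1/t$-Lipschitz functions $\varphi_t$, with $\varphi_t(\sqrt t)=0$ for all $t$ and $\varphi_t=0$ for $t\ge t_{n_0}$. Let $\psi_n$ be the step map of the scalar fields $Y\mapsto-Y/(2t)+\varphi_t(Y)$ at the times $t=t_n-ch$. We require that
\begin{equation}\label{eq:localsign}
\psi_n(\sqrt{t_n})-\sqrt{t_{n+1}}=\sqrt{t_n}\big(\beta_n\eta_n^{r+1}+O(\eta_n^{r+2})\big),
\end{equation}
where $\beta_n=\bar\beta$ for late steps and $\beta_n\in\{0,\bar\beta\}$ for early steps. Here $\bar\beta\ne0$ depends only on the method.

First try $\varphi=0$. By scaling, the left side of \eqref{eq:localsign} is $\sqrt{t_n}F(\eta_n)$, for a fixed function $F$ that is smooth near $0$. By Lemma~\ref{lem:local}, $F(\eta)=\beta^0\eta^{r+1}+O(\eta^{r+2})$ for some $\beta^0$. If $\beta^0\ne0$, we keep $\varphi=0$.

Suppose that $\beta^0=0$, so that early steps satisfy \eqref{eq:localsign} with $\beta_n=0$. For a late step $n$, apply Lemma~\ref{lem:tight} to $y(u)=\sqrt{1-u}$, at $u=0$ and with step size $\eta_n$. No derivative of this function vanishes. Let $f_c$ be the resulting fields. For $c\in\{c_2,\dots,c_S\}$ and $t=t_n-ch$, set
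\[
\varphi^0_t(Y)=t_n^{-1/2}f_c\big(Y/\sqrt{t_n}\big)+Y/(2t).
\]
This function is $1/t$-Lipschitz and vanishes at $\sqrt t$. For $Y\ge0$, let $\varphi_t(Y)$ be the projection of $\varphi_t^0(Y)$ on $[-Y/t,Y/t]$, and extend $\varphi_t$ to an odd function. It is $1/t$-Lipschitz and agrees with $\varphi_t^0$ on $[\sqrt t/2,\infty)$.

Since $0<c\le1$, different steps define $\varphi_t$ at different times. The first stage of step $n$ evaluates $\varphi_{t_n}$ at $\sqrt{t_n}$, where it vanishes. For small $h/\epsilon$, the other stages lie in $[\sqrt t/2,\infty)$. So \eqref{eq:localsign} holds with $\bar\beta=\beta(0)$.

It remains to define $\varphi_t$ at the other times. The functions $z\mapsto\sqrt t\,\varphi_t(\sqrt t\,z)$ belong to the convex set of odd $1$-Lipschitz functions that vanish at $1$. We interpolate them linearly in $t$, and keep them constant below the smallest prescribed time.

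\medskip\noindent\textbf{Step 2: accumulation of the local errors.} Let $y_0=\sqrt T$ and $y_{n+1}=\psi_n(y_n)$. By Lemma~\ref{lem:step}(i), every difference quotient of $\psi_m$ is
\begin{equation}\label{eq:quotients}
1-\eta_m/2+O(\eta_m^2)\ \text{ for early steps},\qquad1+O(\eta_m)\ \text{ for late steps}.
\end{equation}
The sum of $\eta_m$ over late steps is at most $1$. By \eqref{eq:sums}, for small $h/\epsilon$, any product of such quotients over $n<m<N$ lies between $C^{-1}\sqrt{\epsilon/t_n}$ and $C\sqrt{\epsilon/t_n}$. Unrolling the recursion for $y_n-\sqrt{t_n}$ gives
\[
y_N-\sqrt\epsilon=\sqrt\epsilon\sum_{n=0}^{N-1}\lambda_n\big(\beta_n\eta_n^{r+1}+O(\eta_n^{r+2})\big),\qquad C^{-1}\le\lambda_n\le C.
\]
The main terms have a common sign, and $\eta_n\ge h/(2\epsilon)$ for each late step. The remainders sum to $O((h/\epsilon)^{r+1})$. Hence, for small $h/\epsilon$,
\begin{equation}\label{eq:scalar}
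C^{-1}\sqrt\epsilon\,(h/\epsilon)^r\le|y_N-\sqrt\epsilon|\le C\sqrt\epsilon\,(h/\epsilon)^r,
\end{equation}
and in particular $y_N>0$.

\medskip\noindent\textbf{Step 3: the learned score.} Apply Lemma~\ref{lem:lift} to $\varphi_t$ with $L=1/t$, $\sigma=\sqrt t$, $\varrho=R$, and a parameter $w$ chosen below. This gives fields $\Phi_t$ and $\hat\Phi_t$, which are continuous in $(t,x)$ and zero for $t\ge t_{n_0}$. Define
\[
s_\theta(t,x)=\nabla\log p_t(x)+2\hat\Phi_t(x).
\]
The lemma gives the regularity statements and $\es(t)\le4e^{-w^2/4}/\sqrt t$.

We check Assumption 2. For $t\ge2\epsilon$, the learned score is the true one. For $t\le2\epsilon$, we have $1/t\le R^2/(4t^2)$. By \eqref{eq:tweedie} and $\|X\|\le R/2$,
\[
\Lip(s_\theta(t,\cdot))\le\frac{R^2}{4t^2}+\frac2t\le\frac{R^2}{t^2}-\frac1t,
\]
which implies both parts of the assumption.

\medskip\noindent\textbf{Step 4: comparison with the scalar scheme.} Let $\Psi_n$ be the step map of the fields $-x/(2t)+\Phi_t(x)$. Let $v=\hat X_0/\|\hat X_0\|$. As these fields are radial, $\Psi_n(\sqrt d\,y_nv)=\sqrt d\,y_{n+1}v$. By Lemma~\ref{lem:step}(i), $\Lip(\Psi_m)$ obeys the bounds \eqref{eq:quotients}, so $\prod_{m\ge n}\Lip(\Psi_m)\le C\sqrt{\epsilon/t_n}$.

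By \eqref{eq:tweedie} and Lemma~\ref{lem:lift}, for all $x$,
\[
\Big\|\frac12s_\theta(t,x)+\frac x{2t}-\Phi_t(x)\Big\|\le\frac{4R}t+\frac w{\sqrt t}\mathbf 1_{t<t_{n_0}}.
\]
Lemma~\ref{lem:step}(ii) then gives
\[
\|\hat X-\sqrt d\,y_Nv\|\le C\sqrt{\frac\epsilon T}\,\big|\|\hat X_0\|-\sqrt{dT}\big|
+Ch\sum_{n=0}^{N-1}\sqrt{\frac\epsilon{t_n}}\Big(\frac R{t_n}+\frac w{\sqrt\epsilon}\mathbf 1_{n\ge n_0}\Big).
\]
By \eqref{eq:shell} with $w=0$, the right side has $L_2$-norm at most $C(R+w\sqrt\epsilon)$. Moreover, $\big|\|X_\epsilon\|_{L_2}-\sqrt{d\epsilon}\big|\le R$. Using \eqref{eq:scalar}, we obtain
\begin{equation}\label{eq:final}
W_2(\Law(X_\epsilon),\Law(\hat X))\ge\big|\|\hat X\|_{L_2}-\|X_\epsilon\|_{L_2}\big|
\ge C_1^{-1}\sqrt\epsilon\,\Delta-C_1(R+w\sqrt\epsilon),
\end{equation}
where $C_1$ depends only on the method. Take $w=\Delta/(4C_1^2)$. If $\Delta\ge4C_1^2\sqrt\kappa$, the right side is at least $\sqrt\epsilon\,\Delta/(2C_1)$. \qed

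\subsection{Proof of Corollary~\ref{cor:power}}

Take $X=0$, so that $\Wi=0$. Fix $\nu>0$, and let $h\to0$ with $d=\lceil h^{-2r-2\nu}\rceil$. Then $\Delta$ is of order $h^{-\nu}$. For the learned score of Proposition~\ref{prop:lower}, the term $d^{a'}\sup_t\es(t)$ tends to $0$. The assumed bound thus forces $a(2r+2\nu)\ge p+\nu$, and we let $\nu\to0$. Conversely, if $p\le r$, Proposition~\ref{prop:upper} gives the bound with $a=1/2$ and $a'=0$. \qed

\subsection{Proof of Proposition~\ref{prop:stages}}

Both bounds rest on a standard fact. Let $\pi$ and $\omega$ be nonzero polynomials, and let $J$ be a bounded open interval on which $\pi$ has no zero.
\begin{equation}\label{eq:zeros}
\text{If }\int_J\pi\omega q=0\text{ whenever }\deg q<n,\text{ then $\omega$ has at least $n$ distinct zeros in $J$.}
\end{equation}
Otherwise, taking for $q$ the polynomial with simple zeros at the sign changes of $\omega$ in $J$ would give an integrand of constant sign. We use this fact on several disjoint intervals at once, as in the theory of Angelesco (1919) systems and of simultaneous quadrature (Borges, 1994).

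\medskip\noindent\textbf{Lower bound.} Consider a method with $r\ge p$. Let $U_k$ be the set of nodes of the stages $i\le S$ of level exactly $k$. These nodes are nonzero, since $\ell_1=\infty$, and
\[
S\ge1+\sum_{k=2}^p|U_{k-1}|.
\]
Fix $2\le k\le p$, and suppose that the indices $i\le S+1$ of level at least $k$ have at least $m\ge1$ distinct nonzero nodes. We claim that
\begin{equation}\label{eq:count}
|U_{k-1}|\ge\frac{m(k-m)}{m+1}.
\end{equation}

Scan these indices in increasing order. Let $z_1,\dots,z_m$ be the first $m$ distinct nonzero nodes that appear, and let $i_1<\dots<i_m$ be the indices at which they first appear. By \eqref{eq:level}, for $l\le m$ and every polynomial $P$ of degree less than $k$,
\[
\int_0^{z_l}P=\sum_{j<i_l}a_{i_lj}P(c_j)=\sum_{j<i_l,\ \ell_j\ge k-1}a_{i_lj}P(c_j).
\]
Indeed, the stages left out form the free classes of $\sim_{k-1}$, and each such class has a single node and total weight zero. All nodes in the last sum belong to $\{0,z_1,\dots,z_{m-1}\}\cup U_{k-1}$.

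Let $u=|U_{k-1}|$, and set
\[
\pi(x)=x\prod_{l<m}(x-z_l),\qquad\omega(x)=\prod_{z\in U_{k-1}}(x-z).
\]
If $\deg q<k-m-u$, then $\int_0^{z_l}\pi\omega q=0$ for all $l\le m$. So this integral also vanishes on each of the $m$ open intervals between consecutive points of $\{0,z_1,\dots,z_m\}$. The polynomial $\pi$ has no zero in these intervals. By \eqref{eq:zeros}, $u\ge m(k-m-u)$, which is \eqref{eq:count}.

The index $S+1$ has level at least $p$, so we may always take $m=1$. This gives $|U_{k-1}|\ge\lfloor k/2\rfloor$ for $2\le k\le p$, and hence $S\ge1+\lfloor p^2/4\rfloor$.

For $2\le k\le p-1$, we now know that $|U_k|\ge\lceil k/2\rceil\ge\lfloor\sqrt k\rfloor$. So we may take $m=\lfloor\sqrt k\rfloor$. As $k-m\le m(m+1)$, \eqref{eq:count} gives $|U_{k-1}|\ge k-2m\ge k-2\sqrt k$. Consequently,
\[
S\ge1+\sum_{k=2}^{p-1}\big(k-2\sqrt k\big)+\frac{p-1}2
\ge\frac{p^2-1}2-2\int_2^p\sqrt x\,dx\ge\frac{p^2}2-\frac43p^{3/2}.
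\]

\medskip\noindent\textbf{Upper bound: the nodes.} We construct nonempty sets $V_{p-1},\dots,V_1\subset(0,1)$, in this order. Let $V_{p-1}$ consist of the $\lfloor p/2\rfloor$ nonzero nodes of the Radau rule on $[0,1]$ with a node at $0$. This rule is exact up to degree $2\lfloor p/2\rfloor\ge p-1$.

For $k\ge2$, let $j_k$ be the largest integer $j$ with $j(j+1)/2\le k$. Suppose that $V_k=\{z_1<\dots<z_m\}$ is given. Set $j=j_k$, $z_0=0$, and $\pi_i(x)=\prod_{0\le l<i}(x-z_l)$. Let
\[
n=\sum_{l=1}^m(j-l)_+\le\frac{j(j-1)}2\le k-j.
\]
Choose a polynomial $\omega_0$ of degree $k-j-n$ with distinct zeros in $(z_m,1)$. Choose a nonzero polynomial $\omega_1$ of degree at most $n$ that satisfies the $n$ homogeneous linear conditions
\begin{equation}\label{eq:angelesco}
\int_{z_{l-1}}^{z_l}\pi_l\,\omega_0\,\omega_1\,q=0\qquad(1\le l\le m,\ \deg q<j-l).
\end{equation}
By \eqref{eq:zeros}, $\omega_1$ has at least $(j-l)_+$ zeros in $(z_{l-1},z_l)$ for each $l$. It thus has degree $n$, and these are all its zeros. Let $V_{k-1}$ be the set of zeros of $\omega=\omega_0\omega_1$. It has $k-j\ge1$ elements and is disjoint from $\{0\}\cup V_k$.

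For $i\le m$, let $\mathcal Q_{k,i}$ be the interpolatory rule on $[0,z_i]$ with nodes $\{z_0,\dots,z_{i-1}\}\cup V_{k-1}$. We check that it is exact in every degree less than $k$. By Euclidean division by $\pi_i\omega$, it suffices to show that $\int_0^{z_i}\pi_i\omega q=0$ when $\deg q<j-i$. For $l\le i$, we can write $\pi_iq=\pi_l\tilde q$ with $\deg\tilde q<j-l$. By \eqref{eq:angelesco}, the integral then vanishes on each $[z_{l-1},z_l]$.

\medskip\noindent\textbf{Upper bound: the method.} After the first stage, we create one stage for each point of $V_1$, then of $V_2$, and so on up to $V_{p-1}$. Each set is taken in increasing order.
\begin{itemize}
\item The stages of $V_1$ are Euler steps.
\item For $k\ge2$, the $i$-th stage of $V_k$ applies $\mathcal Q_{k,i}$ to the first stage, the stages of $V_{k-1}$, and the preceding stages of $V_k$.
\item The output applies the Radau rule to the first stage and the stages of $V_{p-1}$.
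\end{itemize}
By \eqref{eq:recursion} and induction, the stages of $V_k$ have level at least $k$, and $r\ge p$. Therefore
\begin{equation}\label{eq:construction}
S^*(p)\le1+\Big\lfloor\frac p2\Big\rfloor+\sum_{k=2}^{p-1}(k-j_k)\le\frac{p^2}2-\sum_{k=2}^{p-1}j_k.
\end{equation}
We have $j_k\ge\sqrt{2k}-\frac32$ and $\sum_{k=2}^{p-1}\sqrt k\ge\frac23p^{3/2}-1-\sqrt p$. Together with $\sqrt{2p}\le1+p/2$, this gives the stated upper bound.

For $p=2,3,4,5$, the middle term of \eqref{eq:construction} is $2,3,5,7$, which equals $1+\lfloor p^2/4\rfloor$. The Euler method gives $S^*(1)=1$. \qed

\section{Order Reduction of RK4 under Norm Clipping}\label{app:clipping}

Let $X=0$ and $R^2=8\epsilon$, so that the true score is $-x/t$. Let $\Pi_t$ be the projection on the centered ball of radius $\sqrt t(\sqrt d+w)$. Set $s_\theta(t,x)=-\Pi_t(x)/t$ for $t\le2\epsilon$, and use the true score otherwise. This amounts to clipping the predicted noise at norm $\sqrt d+w$, and it does not depend on $h$.

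\begin{proposition}\label{prop:clipping}
This learned score satisfies Assumption 2, and $\es(t)\le2e^{-w^2/4}/\sqrt t$. For $T\ge2\epsilon$ and every $h\le\epsilon/C$, the output of RK4 satisfies
\[
W_2(\Law(X_\epsilon),\Law(\hat X))\ge C^{-1}\sqrt{d\epsilon}\,(h/\epsilon)^2-C\sqrt\epsilon\,(1+w).
\]
\end{proposition}

\begin{proof}
For $t\le2\epsilon$, we have $\Lip(s_\theta(t,\cdot))\le1/t\le R^2/t^2-1/t$. The bound on $\es$ follows from \eqref{eq:shell}.

We follow Appendix~\ref{app:lower}, with $\varphi_t(Y)=\operatorname{sign}(Y)(|Y|-\sqrt t)_+/(2t)$ for $t\le2\epsilon$. The field $\frac12s_\theta(t,x)$ differs from $-x/(2t)+\Phi_t(x)$ by at most $w/(2\sqrt t)$. After rescaling a late step to $y(u)=\sqrt{1-u}$ with step size $\eta$, the scalar fields have the form of Lemma~\ref{lem:tight} near the curve, with $\gamma_c(e)=(-e)_+/(2(1-c\eta))$. The stage errors are
\[
e_2=\frac{\eta^2}{32}+O(\eta^3),\qquad e_3=-\frac{\eta^2}{32}+O(\eta^3),\qquad e_4=O(\eta^3).
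\]
For a smooth field, the contributions of $e_2$ and $e_3$ would cancel. Here only $e_3$ contributes, with weight $b_3=1/3$, and the local error is $\eta^3/192+O(\eta^4)$.

Steps without clipping have rescaled local error $O(\eta^5)$. At most one early step reaches the times $t\le2\epsilon$. Its difference quotients are $1+O(\eta)$, and its rescaled local error is $O((h/\epsilon)^3)$ by Lemma~\ref{lem:local}, so it is absorbed in the remainder of Step 2. Steps 2 and 4 then give \eqref{eq:final} with $r=2$.
\end{proof}

\section{Other Parametrizations of the Diffusion}\label{app:schedule}

One might hope to avoid the lower bound by straightening the trajectories with another schedule, such as that of Karras et al.\ (2022). No fixed schedule does so for all Gaussian targets.

Let $\alpha,\sigma$ be positive smooth functions on $[0,1]$, with $\sigma'<0$. Let $\tilde p_u$ be the density of $\alpha(u)(X+\sigma(u)Z)$, where $Z\sim\N(0,I)$ is independent of $X$. The probability flow ODE is
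\[
x'=\frac{\alpha'}\alpha x-\alpha^2\sigma\sigma'\,\nabla\log\tilde p_u(x).
\]
We replace the score by a learned one and run a method of robust order $r$, with $h=1/N$, from $\hat X_0\sim\tilde p_0$. The targets $X\sim\N(0,\tau I)$ used below satisfy Assumption 1$'$ of Beyler and Bach (2025).

\begin{proposition}\label{prop:schedule}
For every $\tau>0$ outside a discrete set, there is a constant $K$, depending only on $\tau$, the schedule and the method, with the following property. Let $X\sim\N(0,\tau I)$, $N\ge K$ and $\Delta:=\sqrt d\,h^r\ge K$. There is a $K$-Lipschitz learned score whose $L_2(\tilde p_u)$-error is at most $Ke^{-\Delta^2/K}$ for every $u$, and for which $W_2(\tilde p_1,\Law(\hat X_N))\ge\Delta/K$.
\end{proposition}

\begin{proof}
In this proof, constants may depend on $\tau$ and on the schedule. The marginals are $\N(0,y(u)^2I)$, with $y=\alpha\sqrt{\tau+\sigma^2}$, and the exact field is $(y'/y)x$.

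\medskip\noindent\textbf{Choosing $\tau$.} For $k\ge1$,
\[
y^{(k)}(u)=\big(\tau+\sigma(u)^2\big)^{1/2-k}P_{k,u}\big(\tau+\sigma(u)^2\big),
\]
where $P_{k,u}$ is a polynomial. Its constant term is a nonzero multiple of $\alpha(u)(\sigma(u)\sigma'(u))^k$. These quantities are analytic in $\tau>-\sigma(1)^2$ and are not identically zero. As $\tau\downarrow-\sigma(1)^2$, the value $y^{(r)}(1)$ is unbounded while $y^{(r)}(0)$ stays bounded. Hence, outside a discrete set of values of $\tau$,
\[
y^{(k)}(0)\ne0\quad(2\le k\le r+1),\qquad y^{(r)}(1)\ne y^{(r)}(0).
\]

\medskip\noindent\textbf{The scalar scheme.} We run the method from $y_0=y(0)$ on the fields $y'(u)+\gamma_u(Y-y(u))$. If $\chi_{S+1,r+1}\ne0$, take $\gamma=0$. The method is then a composite quadrature rule, and
\[
y_N-y(1)=\frac{\chi_{S+1,r+1}}{(r+1)!}\big(y^{(r)}(1)-y^{(r)}(0)\big)h^r+O(h^{r+1}).
\]
If $\chi_{S+1,r+1}=0$, take the functions of Lemma~\ref{lem:tight} at the nonzero nodes of the steps that start in $[0,u_0]$, and $\gamma_u=0$ at all other times. The local errors of these steps have a common sign and exact order $h^{r+1}$. Those of the other steps are $O(h^{r+2})$, and all difference quotients are $1+O(h)$. In both cases, $|y_N-y(1)|$ has exact order $h^r$, and all stages are within $O(h)$ of the curve.

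\medskip\noindent\textbf{The learned score.} The scalar field minus the exact one is
\[
\varphi_u^0(Y)=\gamma_u(Y-y(u))-\frac{y'(u)}{y(u)}(Y-y(u)).
\]
It vanishes at $y(u)$ and is $L$-Lipschitz, with $L=\frac12+\sup|y'/y|$. Project it on $[-LY,LY]$ for $Y\ge0$, and extend it to an odd function $\varphi_u$. This changes nothing on $[y(u)/2,\infty)$, so the scalar scheme is unchanged for large $N$.

Apply Lemma~\ref{lem:lift} to $\varphi_u$, with $\varrho=1$ and with $y(u)$ in the role of $\sigma$. Take $\nabla\log\tilde p_u-\hat\Phi_u/(\alpha^2\sigma\sigma')$ as the learned score. It is $O(1)$-Lipschitz and its error is $O(e^{-w^2/4})$.

The step maps of $(y'/y)x+\Phi_u(x)$ are $(1+O(h))$-Lipschitz. As in Step 4 of Appendix~\ref{app:lower}, Lemma~\ref{lem:step}(ii) and \eqref{eq:shell} give
\[
\big|\|\hat X_N\|_{L_2}-\sqrt d\,y_N\big|=O(1+w).
\]
So $W_2(\tilde p_1,\Law(\hat X_N))\ge\sqrt d\,|y_N-y(1)|-O(1+w)$, and we take for $w$ a small multiple of $\Delta$.
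\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

A.~Angelesco. Sur deux extensions des fractions continues alg\'ebriques. \emph{C. R. Acad. Sci. Paris}, 168, 1919.

E.~Beyler and F.~Bach. Convergence of deterministic and stochastic diffusion-model samplers: A simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.

A.~Biswas, D.~I. Ketcheson, S.~Roberts, B.~Seibold, and D.~Shirokoff. Explicit Runge--Kutta methods that alleviate order reduction. arXiv:2310.02817, 2023.

C.~F. Borges. On a class of Gauss-like quadrature rules. \emph{Numerische Mathematik}, 67, 1994.

G.~J. Cooper and J.~H. Verner. Some explicit Runge--Kutta methods of high order. \emph{SIAM Journal on Numerical Analysis}, 9, 1972.

K.~Gatmiry, S.~Chen, and A.~Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.

E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner. \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}. Springer, second edition, 1993.

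J.~He and J.~Huang. Low stage and high order explicit Runge--Kutta methods via $Q$- and $D$-conditions: Several construction details. arXiv:2605.16995, 2026.

D.~Z. Huang, J.~Huang, and Z.~Lin. Fast convergence for high-order ODE solvers in diffusion probabilistic models. arXiv:2506.13061, 2025.

W.~H. Hundsdorfer and M.~N. Spijker. A note on B-stability of Runge--Kutta methods. \emph{Numerische Mathematik}, 36, 1981.

Y.~Jiao, N.~Li, C.~Cai, Y.~Wei, and G.~Li. Forward-value discretization: Faster stochastic diffusion sampling without high-order approximation. arXiv:2611.14328, 2026.

T.~Karras, M.~Aittala, T.~Aila, and S.~Laine. Elucidating the design space of diffusion-based generative models. \emph{NeurIPS}, 2022.

L.~Liu, Y.~Ren, Z.~Lin, and Z.~Zhao. Pseudo numerical methods for diffusion models on manifolds. \emph{ICLR}, 2022.

A.~Prothero and A.~Robinson. On the stability and accuracy of one-step methods for solving stiff systems of ordinary differential equations. \emph{Mathematics of Computation}, 28, 1974.

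Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.

M.~Stepanov. On Runge--Kutta methods of order 10. arXiv:2504.17329, 2025.

A.~St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

E.~Vardanyan and A.~Dalalyan. Wasserstein guarantees for DDIM with randomized score estimators. arXiv:2612.49447, 2026.

Y.~Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

\endgroup
\end{document}
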